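\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Procedure}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\scalpr}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hgt}{ht}

\title{Optimality conditions without constraint qualifications and the exact order of efficiency in analytic quasiconvex programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider vector programs with real-analytic quasiconvex objectives and inequality constraints. Neither a constraint qualification nor pseudoconvexity of any order is assumed. We obtain a linear multiplier rule which is necessary and sufficient for weak efficiency. It uses the leading Taylor forms of the data on the affine hull of the feasible set. A finite procedure finds this hull, recognizes efficient points, and describes the solution set. When the data are quotients of polynomials with rational coefficients and degrees written in unary, efficiency of a given rational point is decided exactly in polynomial time.

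If the data are quasiconvex on a whole neighborhood of the point, then the order of growth at a strictly efficient point is an integer, and linear programming determines it. The same holds for the best local error bound when the objectives are pseudoconvex. For rational data as above, the computation takes polynomial time. Without strict efficiency or pseudoconvexity, finding the best exponent is NP-hard.
\end{abstract}

\section{Introduction}
\label{s1}

Since the work of Arrow and Enthoven \cite{ae61}, the Karush-Kuhn-Tucker (in short, KKT) conditions in quasiconvex programming have come with two extra hypotheses. A constraint qualification makes them necessary. A nondegeneracy assumption on the objective, such as pseudoconvexity, makes them sufficient. The difficulty is that the gradient of a quasiconvex function may vanish at a point which is not a minimizer.

Ginchev and Ivanov \cite{gi07,gi08} weakened the second hypothesis by means of higher derivatives. Ivanov \cite{iv13} treated vector problems with C$^1$ data and second-order pseudoconvex objectives, and proposed a second-order Mangasarian-Fromovitz constraint qualification. Another approach replaces gradients by normal cones to sublevel sets \cite{ay06}, which then have to be found. For convex programs, constraint qualifications can be avoided by directions of constancy or by facial reduction \cite{bbz81,bw81}.

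We show that for analytic data both hypotheses can be removed, and that the resulting conditions are still linear. The problem is

\bigskip
Minimize$\quad f(x)\quad$subject to$\quad g(x)\leqq 0$,\hfill (VP)

\bigskip
\noindent
where $X\subset\R^s$ is open and convex, and $f:X\to\R^n$, $g:X\to\R^m$ are real-analytic. Our standing assumption is the following one.

\begin{itemize}
\item[(Q)] Each $g_j$ is quasiconvex on $\{x\in X\mid g_1(x)\le0,\dots,g_{j-1}(x)\le0\}$, and each $f_i$ is quasiconvex on the feasible set $S$.
\end{itemize}

\noindent
All these sets are convex, by induction. If linear constraints are listed first, then (Q) covers functions which are quasiconvex only on a polyhedron, such as $-x_1\cdots x_s$ on the orthant. Our data are smoother than those in \cite{iv13}. Some restriction beyond C$^\infty$ is unavoidable: the quasiconvex functions $e^{-1/x^2}$ and ${\rm sign}(x)e^{-1/x^2}$ have the same derivatives at $0$, and $0$ minimizes only the first.

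In Section \ref{s3}, we prove that every tangent cone of $S$ is polyhedral, and we characterize weak efficiency by a multiplier rule. The key is a classification of the forms which are quasiconvex on a convex cone. For the whole space this classification follows from the results of Ahmadi, Olshevsky, Parrilo and Tsitsiklis \cite{aopt13}. Our reduction to smaller subspaces follows the idea of \cite{bbz81,bw81}. Vectors like our substitutes for the gradients occur in the $p$-th order conditions of Brezhneva and Tret'yakov \cite{bt05}.

Mangasarian \cite{man88} described the solution set of a convex program through one known solution. Ivanov \cite{iv13,iv18} gave such descriptions for quasiconvex programs, using a constraint qualification for the inequalities. In Section \ref{s4}, we characterize efficient points and the solution set under (Q) alone.

H\"older error bounds are known for convex quadratic systems \cite{wp94} and for convex polynomial systems \cite{bly14}. For the latter, an exponent which is tight in the worst case was obtained recently in \cite{eb26}. In Section \ref{s5}, we suppose that all data are quasiconvex on $X$. We find the best exponent of each individual problem, provided that the point is strictly efficient or the objectives are pseudoconvex. We also obtain the worst-case order $N^s$ for quasiconvex data of degree at most $N$.

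Testing local optimality of a given point is NP-hard for quadratic programs and for quartic polynomials \cite{mk87}. It is tractable for unconstrained cubics \cite{az22}. A convex polynomial can be minimized approximately over a polyhedron in polynomial time \cite{ssw25}. In Section \ref{s6}, we prove that under (Q) the exact test of a rational point takes polynomial time for polynomial and fractional data with rational coefficients. The dimension, the degrees (in unary), and the numbers of objectives and nonlinear constraints are all part of the input. Assumption (Q) is a promise: the algorithm does not check it, and checking quasiconvexity is NP-hard \cite{aopt13}.

\section{Preliminaries}
\label{s2}

We write $\ri$, $\cl$ and $\spn$ for the relative interior, closure and linear span, and $[u]_+=\max\{u,0\}$. The relations $\leqq$ and $<$ between vectors are componentwise. A form is a homogeneous polynomial.

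A function $h$ is quasiconvex on a convex set $D$, iff the sets $\{x\in D\mid h(x)\le c\}$ are convex. Pointwise limits preserve this property. A differentiable $h$ is pseudoconvex, iff $h(y)<h(x)$ implies $\scalpr{\nabla h(x)}{y-x}<0$.

Fix $\bar x\in S$, and put
\[
A(\bar x)=\{j\mid g_j(\bar x)=0\},\qquad Z=\{x\in S\mid f(x)\leqq f(\bar x)\}.
\]
The set $Z$ is convex. The point $\bar x$ is weakly efficient, iff no $x\in S$ satisfies $f(x)<f(\bar x)$. It is efficient, iff $f$ is constant on $Z$, and strictly efficient, iff $Z=\{\bar x\}$. In the proofs and procedures we translate so that $\bar x=0$ and $f(\bar x)=0$.

For a convex set $D\ni0$, let
\[
K(D)=\{tx\mid t>0,\ x\in\ri D\}.
\]
This convex cone is open in $\spn D$. Its closure contains $D$ and is the tangent cone of $D$ at $0$. If $d\in K(D)$, then $td\in\ri D$ for all small $t>0$.

For a nonzero form $P$ of positive degree on a subspace $L$, let
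\[
\lin P=\{z\in L\mid P(x+z)=P(x)\ \textrm{ for all } x\in L\}.
\]
A periodic polynomial of one variable is constant. Hence $\lin P$ is the subspace of all $z\in L$ with $\scalpr{\nabla P(x)}{z}=0$ for every $x\in L$. The form vanishes on it, so $\lin P\ne L$. Gradients of functions on $L$ are taken in $L$.

We use four classical facts.
\begin{itemize}
\item If $h$ is differentiable and quasiconvex on an open convex set, then \cite{man69}
\begin{equation}\label{grad}
h(y)\le h(x)\quad\Longrightarrow\quad\scalpr{\nabla h(x)}{y-x}\le0.
\end{equation}
\item Gordan's theorem \cite{man69}: a finite system $\scalpr{a_i}{d}<0$ has no solution, iff a nontrivial nonnegative combination of the $a_i$ is zero.
\item Hoffman's lemma \cite{hof52}: the distance to the solution set of a consistent finite linear system is at most a constant times the largest violation.
\item Minkowski's theorem \cite{cas59}: a lattice of rank $e\ge1$ and covolume $V$ contains a nonzero vector of length at most $\sqrt e\,V^{1/e}$.
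\end{itemize}

\begin{lemma}\label{max}
An analytic quasiconvex function which attains its maximum on an open convex set is constant.
\end{lemma}
\begin{proof}
Otherwise it is nonconstant on some line through a maximizer. By analyticity it takes smaller values on both sides of the maximizer, contrary to quasiconvexity.
\end{proof}

\section{Necessary and sufficient conditions for weak efficiency}
\label{s3}

In this section we find the vectors which take the place of the gradients.

\begin{definition}
Let $h$ be analytic near $\bar x$, and let $L$ be a subspace. The \emph{leading form} of $h$ on $L$ is the first nonzero homogeneous term of the Taylor series of $d\mapsto h(\bar x+d)-h(\bar x)$, $d\in L$. Its degree is the \emph{order} of $h$ on $L$. If the series vanishes, the leading form is $0$.
\end{definition}

For a function analytic on $X$, the last case means that it is constant on the convex set $X\cap(\bar x+L)$.

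\begin{lemma}\label{forms}
Let $K$ be a nonempty open convex cone in $L$. Let $P\ne0$ be a form of degree $k\ge1$ on $L$, which is quasiconvex on $K$. Then exactly one of the following cases occurs:
\begin{itemize}
\item[{\rm(a)}] $P<0$ on $K$;
\item[{\rm(b)}] $P$ takes both signs on $K$, $k$ is odd, and $P=\ell^k$ for a linear form $\ell$;
\item[{\rm(c)}] $P\ge0$ on $K$.
\end{itemize}
In cases {\rm(b)} and {\rm(c)}, every zero of $P$ in $\cl K$ belongs to $\lin P$. In cases {\rm(a)} and {\rm(b)}, every $v\in K$ with $P(v)<0$ satisfies
\begin{equation}\label{half}
\{d\in K\mid P(d)<0\}=\{d\in K\mid\scalpr{\nabla P(v)}{d}<0\}.
\end{equation}
\end{lemma}
\begin{proof}
The function $p=[P]_+^{1/k}$ is quasiconvex and positively homogeneous on $\cl K$. If $\alpha>p(x)$ and $\beta>p(y)$, then $p<1$ at $x/\alpha$ and $y/\beta$, hence also at $(x+y)/(\alpha+\beta)$. Thus $p$ is subadditive on $\cl K$. In particular, it is convex and locally Lipschitz on $K$.

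If $P\le0$ on $K$, then (a) holds by Lemma \ref{max}.

Let $P\ge0$ on $K$, and let $z\in\cl K$ be a zero. For $x\in K$ and $t\ge0$, subadditivity gives $0\le P(x+tz)\le P(x)$. This polynomial in $t$ is therefore constant. So $\scalpr{\nabla P(x)}{z}$ vanishes on $K$, hence on $L$, and $z\in\lin P$.

Let $P$ take both signs on $K$. Consider a point $z\in K$ on the boundary of the convex set $W=\{x\in K\mid P(x)\le0\}$. Then $P(z)=0$. Let $Q$ be the lowest nonzero homogeneous part of $P(z+\cdot)$. Near $z$, the form $P$ is positive on one side of a hyperplane supporting $W$ at $z$. Hence $Q\ge0$ on a half-space, and $Q(u)>0$ for some $u$. The Lipschitz property of $p$ gives $P(z+tu)\le Ct^k$ for small $t>0$, so $\deg Q\ge k$. But $P(z+\cdot)$ has degree $k$ and highest part $P$. Therefore $P(z+\cdot)=P$, that is, $z\in\lin P$.

It follows that $K\setminus\lin P$ misses the boundary of $W$. Since $P$ takes both signs on this set, it is disconnected. Removing a subspace of codimension at least two cannot disconnect $K$. So $\lin P$ is a hyperplane, and $P$ is a multiple of the $k$-th power of a linear form. The change of sign forces $k$ to be odd. This proves (b), and the zeros of $P$ form $\ker\ell=\lin P$.

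In case (b), $\nabla P(v)$ is a positive multiple of $\nabla\ell$, which gives (\ref{half}). In case (a), let $d\in K$. Then $P(td)\le P(v)$ for large $t$, so (\ref{grad}) yields $\scalpr{\nabla P(v)}{d}\le0$. The inequality is strict, because $K$ is open and $\scalpr{\nabla P(v)}{v}=kP(v)\ne0$.
\end{proof}

When $K=L$, case (a) is impossible. Then (b) holds for odd $k$, (c) holds for even $k$, and in both cases the zero set of $P$ is the subspace $\lin P$.

\begin{lemma}\label{step}
Let $D\ni0$ be convex, $L=\spn D$ and $K=K(D)$. Let $h$ be analytic near $D$ and quasiconvex on $D$, with $h(0)=0$ and leading form $P\ne0$ on $L$. Put $D'=\{x\in D\mid h(x)\le0\}$. Then $P$ is quasiconvex on $K$, and $P\le0$ on $D'$. In cases {\rm(a)} and {\rm(b)} of Lemma \ref{forms},
\[
\spn D'=L,\qquad K(D')=\{d\in K\mid P(d)<0\}.
\]
In case {\rm(c)}, $D'\subset\{d\in\cl K\mid P(d)=0\}\subset\lin P$.
\end{lemma}
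\begin{proof}
We have $P(d)=\lim_{t\to+0}t^{-k}h(td)$. Any segment in $K$ lies in $t^{-1}D$ for small $t$, so $P$ is quasiconvex on $K$. If $x\in D'$, then $h(tx)\le0$ for $t\in[0,1]$, so $P(x)\le0$. Since $D\subset\cl K$, this settles case (c).

If $d\in K$ and $P(d)<0$, then $td\in\ri D$ and $h(td)<0$ for small $t>0$. Thus $td$ is interior to $D'$ in $L$. Conversely, in cases (a) and (b), $K(D')$ is an open subset of $\{d\in K\mid P(d)\le0\}$, and $P$ is negative on the interior of this set.
\end{proof}

Let $U$ be an open ball around $0$. Let $h_1,\dots,h_q$ be analytic on $U$ and vanish at $0$. Put $D_0=U$ and $D_j=\{x\in D_{j-1}\mid h_j(x)\le0\}$, and suppose that $h_j$ is quasiconvex on $D_{j-1}$.

\begin{procedure}\label{red}
Start with $L=\R^s$. A \emph{pass} sets $K=L$ and examines, for $j=1,\dots,q$, the leading form $P$ of $h_j$ on $L$.
\begin{enumerate}
\item If $P=0$, do nothing.
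\item If $P$ is negative somewhere on $K$, replace $K$ by $\{d\in K\mid P(d)<0\}$.
\item Otherwise replace $L$ by $\spn\{d\in\cl K\mid P(d)=0\}$ and begin a new pass.
\end{enumerate}
Stop when a pass is completed.
\end{procedure}

\begin{lemma}\label{correct}
Procedure \ref{red} stops after at most $s+1$ passes, with $L=\spn D_q$ and $K=K(D_q)$. On the final $L$, the leading form of each $h_j$ is either zero or negative on the final $K$.
\end{lemma}
\begin{proof}
Suppose that $D_q\subset L$ at the start of a pass. By Lemma \ref{step} and induction, when $h_j$ is examined the set $D_{j-1}\cap L$ spans $L$, and $K=K(D_{j-1}\cap L)$. If the third rule applies, the new subspace contains $D_j\cap L\supset D_q$ and lies in $\lin P\ne L$. So the inclusion $D_q\subset L$ persists, and the dimension falls. The assertions follow from the completed pass.
\end{proof}

To apply this to (VP), choose $U\subset X$ so small that the inactive constraints are negative on it, and list the active ones in their original order. Intersection with $U$ changes neither the spans nor the tangent cones of $S$ and $Z$.

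\begin{theorem}\label{th1}
Let the data of {\rm(VP)} be analytic and satisfy {\rm(Q)}. Let $T$ be the tangent cone of $S$ at $\bar x\in S$. Denote by $P_i$ and $Q_j$ the leading forms of $f_i$ and $g_j$ on $L=\spn(S-\bar x)$. Choose any $v\in\ri T$, and put $a_j=\nabla Q_j(v)$ for $j\in A(\bar x)$.

{\rm(i)} We have $Q_j(v)<0$ for each $j\in A(\bar x)$ with $Q_j\ne0$, and
\[
T=\{d\in L\mid\scalpr{a_j}{d}\le0,\ j\in A(\bar x)\}.
\]

{\rm(ii)} Put $b_i=\nabla P_i(v_i)$, where $v_i$ is any point of $\ri T$ with $P_i(v_i)<0$, and put $b_i=0$ if there is no such point. Then $\bar x$ is weakly efficient, if and only if there exist multipliers $\lambda_i\ge0$, $\mu_j\ge0$ such that
\begin{equation}\label{kkt}
\sum_{i=1}^n\lambda_ib_i+\sum_{j\in A(\bar x)}\mu_ja_j=0,\qquad\lambda\ne0.
\end{equation}
\end{theorem}
\begin{proof}
Apply Procedure \ref{red} to the active constraints, and let $J$ be the set of active indexes with $Q_j\ne0$. By Lemma \ref{correct}, $v$ belongs to all cones of the last pass, and $Q_j(v)<0$ for $j\in J$. Using (\ref{half}) at each step of this pass, we get
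\[
\ri T=\{d\in L\mid\scalpr{a_j}{d}<0,\ j\in J\}.
\]
This proves (i).

We claim that $0$ fails to be weakly efficient exactly when some $d\in\ri T$ satisfies $P_i(d)<0$ for all $i$. For such $d$ we have $td\in S$ and $f(td)<0$ for small $t>0$. Conversely, let $f<0$ somewhere on $S$. Then $f<0$ on a nonempty subset $O$ of $\ri S$ which is open in $L$. All $P_i$ are nonzero, and they are nonpositive on $O$ by Lemma \ref{step}. Any $d\in O$ at which their product does not vanish proves the claim.

By (\ref{half}), weak efficiency is thus equivalent to the inconsistency in $L$ of
\[
\scalpr{b_i}{d}<0,\quad i=1,\dots,n,\qquad\scalpr{a_j}{d}<0,\quad j\in J.
\]
Now apply Gordan's theorem. A nontrivial relation with $\lambda=0$ is impossible, because $\scalpr{a_j}{v}<0$ for $j\in J$.
\end{proof}

If $L=\R^s$ and the active constraints have order at most two, then (i) says that $v$ satisfies the second-order Mangasarian-Fromovitz condition of \cite{iv13}. Thus the analogue of that condition with unrestricted order always holds on $L$. In the following case only pure partial derivatives are needed.

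\begin{corollary}\label{root}
Let all $f_i$, $g_j$ be analytic and quasiconvex on $X$, and let $S$ have nonempty interior. For such a function $h$, let $k\ge1$ be the least integer for which some $\partial^kh(\bar x)/\partial x_l^k$ is nonzero. Put
\[
\nabla^*h=\left(\sqrt[k]{\frac{\partial^kh}{\partial x_1^k}(\bar x)},\dots,\sqrt[k]{\frac{\partial^kh}{\partial x_s^k}(\bar x)}\right)
\]
if $k$ is odd, and $\nabla^*h=0$ if $k$ is even or does not exist. Then $\bar x\in S$ is weakly efficient, if and only if {\rm(\ref{kkt})} has a nonnegative solution with $b_i=\nabla^*f_i$ and $a_j=\nabla^*g_j$.
\end{corollary}
\begin{proof}
Apply Lemmas \ref{forms} and \ref{step} with $D=X$. The zeros of a leading form $P\ne0$ form a proper subspace, so $k$ is its degree. For odd $k$ we have $k!\,P(d)=\scalpr{\nabla^*h}{d}^k$, and otherwise $P\ge0$. In all cases $P(d)<0$ is equivalent to $\scalpr{\nabla^*h}{d}<0$. The proof of Theorem \ref{th1} applies with this equivalence in place of (\ref{half}).
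\end{proof}

The next example shows that a vanishing gradient cannot always be repaired by a monotone change of scale.

\begin{example}\label{ex1}
Consider the polynomial
\[
h(x,y)=(y+3x^2)^3+x^4(y+3x^2).
\]
The inequality $h\le c$ means that $y\le\zeta(x)-3x^2$, where $\zeta^3+x^4\zeta=c$. For $c=0$ we have $\zeta=0$. For $c\ne0$, implicit differentiation gives
\[
\zeta''=u(32\sigma^2-12),\qquad u=\frac{x^2\zeta}{3\zeta^2+x^4},\qquad\sigma=\frac{x^4}{3\zeta^2+x^4}.
\]
Since $|u|\le1/\sqrt{12}$ and $0\le\sigma\le1$, we get $\zeta''<6$. Hence $h$ is quasiconvex on $\R^2$.

The origin is the only critical point of $h$. So $h$ is not locally a function of a C$^1$ function with nonzero gradient, since a whole level curve would then be critical. The gradient and the Hessian vanish at the origin, but $\nabla^*h=(0,\sqrt[3]6)$ shows that it is not a minimizer. On the other hand, the origin minimizes $-y$ subject to $h\le0$. No classical KKT multiplier exists, while Corollary \ref{root} applies with $\lambda=1$, $\mu=1/\sqrt[3]6$.
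\end{example}

\section{Characterizations of efficient points and of the solution set}
\label{s4}

We now apply Procedure \ref{red} to the active constraints followed by the functions $f_i-f_i(\bar x)$. Denote the final subspace by $M$ and the final cone by $K$. Let $I$ be the set of all $i$ such that $f_i$ has a nonzero leading form on $M$.

\begin{theorem}\label{th2}
Let the data of {\rm(VP)} be analytic and satisfy {\rm(Q)}. Then $\bar x\in S$ is
\begin{itemize}
\item[{\rm(i)}] weakly efficient, if and only if $I\ne\{1,\dots,n\}$;
\item[{\rm(ii)}] efficient, if and only if $I=\emptyset$;
\item[{\rm(iii)}] strictly efficient, if and only if $M=\{0\}$.
\end{itemize}
For $d\in K$ and small $t>0$, the point $\bar x+td$ lies in $Z$ and strictly improves every $f_i$ with $i\in I$. If $\bar x$ is efficient, then
\[
\{x\in S\mid f(x)=f(\bar x)\}=S\cap(\bar x+M).
\]
For $n=1$ this is the solution set.
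\end{theorem}
\begin{proof}
By Lemma \ref{correct}, $M=\spn Z$, $K=K(Z)$, and the leading forms of $f_i$, $i\in I$, are negative on $K$. This gives (iii) and the assertion about $td$. Each $f_i$ with $i\notin I$ vanishes on $X\cap M\supset Z$. The remaining assertions follow.
\end{proof}

Part (i) is an effective form of the criterion of Luc and Schaible \cite{ls97}, by which a weakly efficient point minimizes one objective while the others are not allowed to increase.

\begin{example}
Let $g(x)=(-x_1,-x_2)$, $f_1(x)=x_2^3-x_1x_2$ and $f_2(x)=x_1-\beta x_2$, where $\beta\ge0$. For $x_2>0$, the sublevel sets of $f_1$ in $S$ are given by $x_1\ge[\psi(x_2)]_+$, where $\psi(t)=t^2-c/t$. Since $\psi''=2\psi/t^2$, the function $[\psi]_+$ is convex. By continuity, $f_1$ is quasiconvex on $S$. Its leading form at the origin is $-x_1x_2$, so it is not quasiconvex on any neighborhood of the origin.

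The origin is a KKT point for every $\beta$. If $\beta>0$, the first pass is completed with $K=\{0<d_1<\beta d_2\}$ and $I=\{1,2\}$. So the origin is not weakly efficient. If $\beta=0$, then $f_2$ reduces $L$ to the line $x_1=0$. There $f_1=x_2^3$ reduces $L$ to $\{0\}$. So the origin is strictly efficient.
\end{example}

\section{The exact order of efficiency}
\label{s5}

In this section all $f_i$ and $g_j$ are quasiconvex on $X$, which may be a small ball around $\bar x$. We do not treat the question under (Q) alone. Put
\[
\delta(x)=\max_i\,[f_i(x)-f_i(\bar x)]_+.
\]
We look for the least $\alpha>0$ such that, for some $C$,
\begin{equation}\label{eb}
\dist(x,Z)^\alpha\le C\,\delta(x)\quad\textrm{for all }x\in S\textrm{ near }\bar x.
\end{equation}
If $Z=\{\bar x\}$, this is strict local efficiency of order $\alpha$ \cite{jim02}. If $m=0$, it is the H\"older error bound with exponent $1/\alpha$ for the system $f(x)\leqq f(\bar x)$.

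We first describe a single function. For convex functions of finite type at a minimizer, a weighted expansion of this kind is due to Schulz \cite{sch91}.

\begin{lemma}\label{model}
Let $h$ be nonconstant, analytic and quasiconvex on an open convex neighborhood of $0\in\R^s$, with $h(0)=0$, order $k$ and leading form $P$. There exist independent linear forms $\ell_1,\dots,\ell_p$, integers $k=r_1\le\dots\le r_p$, and $c,C>0$ such that, with $\rho=\max_i|\ell_i|^{r_i}$, the following holds near $0$.
\begin{itemize}
\item[{\rm(i)}] $|h|\le C\rho$.
\item[{\rm(ii)}] If $k$ is even, then $\rho\le Ch$.
\item[{\rm(iii)}] If $k$ is odd, then $P=\ell_1^k$ and $\rho\le C([h]_++[-\ell_1]_+^k)$. Moreover, $h(x)<0$ whenever $\ell_1(x)<0$ and $|\ell_i(x)|^{r_i}\le c|\ell_1(x)|^k$ for all $i\ge2$.
\item[{\rm(iv)}] If $k$ is odd and $i\ge2$, then $r_i/k$ is an integer greater than $1$.
\end{itemize}
\end{lemma}
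\begin{proof}
Put $V_r=\{v\mid h(tv)=O(t^{r+1})\textrm{ as }t\to0\}$, so $V_0=\R^s$. If $V_{r-1}$ is a subspace, then $V_r$ either equals it or is the zero set of the leading form of $h$ on it. By Lemmas \ref{forms} and \ref{step}, all $V_r$ are subspaces. Choose $\ell_i$ and $r_i$ so that
\[
V_r=\{v\mid\ell_i(v)=0\textrm{ whenever }r_i\le r\}\quad\textrm{for all }r.
\]
For odd $k$, the space $V_k$ is a hyperplane. Then $r_i>k$ for $i\ge2$, and we take $\ell_1$ with $P=\ell_1^k$.

Complete $y_i=\ell_i(x)$ to linear coordinates $x=(y,z)$, with basis $e_1,\dots,e_s$. Then $h(te_i)=O(t^{r_i})$ for $i\le p$, and $h(te_i)=0$ for $i>p$. A point $x=\sum x_ie_i$ is the average of the points $sx_ie_i$. Therefore
\begin{equation}\label{upper}
h(x)\le\max_ih(sx_ie_i)\le C\rho(x).
\end{equation}

Write $h=\sum_\beta c_\beta(z)y^\beta$, and give $\beta$ the weight $\sum_i\beta_i/r_i$. Let $w$ be the least weight which occurs. The sum of the terms of weight $w$ is
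\[
G(y,z)=\lim_{t\to+0}t^{-w}h(t^{1/r_1}y_1,\dots,t^{1/r_p}y_p,z).
\]
It is nonzero, analytic and quasiconvex on the product of $\R^p$ and a ball, and $G(0)=0$. If $w<1$, then $G\le0$ by (\ref{upper}), contrary to Lemma \ref{max}. Hence all weights are at least $1$. Taylor's formula in $y$, with remainder $O(\norm y^{r_p+1})$, gives
\begin{equation}\label{princ}
h(x)=H(y)+o(\rho(x))\quad\textrm{as }x\to0,
\end{equation}
where $H$ is the sum of the terms $c_\beta(0)y^\beta$ of weight $1$. This proves (i). The polynomial $H$ is quasiconvex, being a limit of rescalings of $h(\cdot,0)$.

Let $y\ne0$, and let $y_1\ge0$ if $k$ is odd. We show that $H(y)>0$. The open set $\{h<0\}$ lies in the interior of $\{P\le0\}$. This interior is empty for even $k$ and equals $\{y_1<0\}$ for odd $k$. So $h(ty,0)\ge0$ for small $t>0$. Let $r$ be the least $r_i$ with $y_i\ne0$. Since $(y,0)\in V_{r-1}\setminus V_r$, we have $h(ty,0)=at^r+o(t^r)$ with $a>0$. Also $\rho(ty,0)=O(t^r)$. By (\ref{princ}), $H(ty)>0=H(0)$ for small $t>0$, and quasiconvexity gives $H(y)>0$.

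Thus $H$ for even $k$, and $[H]_++[-y_1]_+^k$ for odd $k$, is positive on the compact set $\{y\mid\max_i|y_i|^{r_i}=1\}$. Weighted homogeneity and (\ref{princ}) give the bounds for $\rho$ in (ii) and (iii). The last assertion of (iii) follows in the same way from $H(-e_1)=-1$ and continuity.

Finally, let $k$ be odd and $i\ge2$. For large $\tau$ we have $H(2e_i-\tau e_1)<0<H(e_i)$. By (\ref{grad}),
\[
\tau\,\partial_1H(e_i)\ge\partial_iH(e_i)=r_iH(e_i)>0.
\]
So $H$ contains a monomial $y_1y_i^b$. Then $1/k+b/r_i=1$, and $r_i/k=r_i-b$ is an integer.
\end{proof}

Restrict all data to $\spn S$, which we now regard as the whole space. Discard the inactive constraints and the functions which have become constant. Apply Lemma \ref{model} to each remaining function $h$, and call $h$ odd or even according to its order $k$. The symbols $k$, $\ell_i$, $r_i$, $\rho$ refer to the function under discussion. By Theorem \ref{th1}, every remaining constraint is odd, and their inequalities $\ell_1\le0$ define the cone $T$, which has nonempty interior. Put $e(h)=0$ for a constraint and $e(h)=k$ for an objective.

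\begin{procedure}\label{clock}
Keep a list of linear conditions with integer labels. Initially, each odd $h$ contributes $\ell_1\le0$ with label $e(h)$. Each even $h$ contributes the equations $\ell_i=0$ with labels $r_i$. For $\omega=0,1,2,\dots$ do the following.
\begin{enumerate}
\item Let $T(\omega)$ be the cone defined by the conditions with labels at most $\omega$.
\item Take each unmarked odd $h$ such that $e(h)\le\omega$ and $\ell_1$ vanishes on $T(\omega)$. Mark it with $\theta(h)=\omega$, and add its equations $\ell_i=0$, $i\ge2$, with labels $\omega r_i/k$.
\end{enumerate}
\end{procedure}

By Lemma \ref{model}(iv), the new labels are integers greater than $\omega$. At most $s(m+n)$ conditions ever appear, and nothing changes unless $\omega$ is a label. So the cones stabilize at a cone $T(\infty)$. Call $\omega\ge1$ a \emph{drop}, iff $\dim T(\omega)<\dim T(\omega-1)$. Let $\gamma$ be the last drop, or $1$ if there is none. Let $\kappa$ be the largest among $\gamma$ and the orders of the odd objectives which are never marked.

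\begin{theorem}\label{th3}
Let all $f_i$, $g_j$ be analytic and quasiconvex on $X$, and let $\bar x\in S$.

{\rm(i)} Inequality {\rm(\ref{eb})} holds with the integer $\alpha=\kappa$.

{\rm(ii)} Suppose that $\delta$ does not vanish identically on $S$ near $\bar x$. If $\bar x$ is strictly efficient, or if all $f_i$ are pseudoconvex, then $\kappa=\gamma$, and {\rm(\ref{eb})} fails for every $\alpha<\kappa$.

{\rm(iii)} If the data are quotients of polynomials of degree at most $N\ge1$, then $\kappa\le N^{\max\{1,\,\dim S-\dim Z\}}\le N^s$.
\end{theorem}
\begin{proof}
The marking rule has the following consequence.
\begin{itemize}
\item[$(*)$] If $h$ is odd, $e(h)\le\omega-1$, and $h$ is unmarked after step $\omega-1$, then $\ell_1<0$ on $\ri T(\omega-1)$.
\end{itemize}
In particular, $\theta(h)$ is a drop whenever $\theta(h)>e(h)$. Nothing is marked at step $0$, because $T(0)=T$ has nonempty interior.

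\emph{Distance to the cones.} Let $x\in S$ be near $0$, with $\delta=\delta(x)\le1$. The conditions with label $0$ hold at $x$. We show by induction that a condition with label $\omega\ge1$ is violated at $x$ by $O(\delta^{1/\omega})$. Hoffman's lemma then gives
\begin{equation}\label{cones}
\dist(x,T(\omega))=O(\delta^{1/\omega}).
\end{equation}
For the initial conditions, the estimate follows from Lemma \ref{model}(ii) and (iii). Consider an equation added by $h$ at step $\theta<\omega$. By (\ref{cones}) for $\theta$, we have $|\ell_1(x)|=O(\delta^{1/\theta})$. Also $[h(x)]_+\le\delta^{k/\theta}$, because $[h(x)]_+=0$ for a constraint and $\theta\ge k$ for an objective. Lemma \ref{model}(iii) yields $|\ell_i(x)|^{r_i}=O(\delta^{k/\theta})$, as required.

Put $M=\spn T(\infty)=\spn T(\gamma)$. Then $\dist(x,M)=O(\delta^{1/\gamma})$. Taking $\delta=0$ and using the convexity of $Z$, we get $Z\subset M$. By Lemma \ref{model}(i), the even functions and the marked functions vanish on $M$ near $0$. The other functions satisfy $\ell_1<0$ on $\ri T(\infty)$ by $(*)$. Hence $td\in Z$ for $d\in\ri T(\infty)$ and small $t>0$, and $M=\spn Z$.

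\emph{Proof of} (i). Fix $d\in\ri T(\infty)$. There are $t_0,\varepsilon,c>0$ with the following property. For every odd $h$ which is never marked, and for $\norm x\le\varepsilon$, $\norm{d'-d}\le\varepsilon$, the function $\varphi(t)=h(x+td')$ satisfies
\[
\varphi^{(k)}\le-c\ \textrm{ on }[0,t_0],\qquad\varphi(t_0)<0.
\]
Suppose that $\varphi(t)>0$ for some $t\in(0,t_0]$. By quasiconvexity, $0<\varphi\le[h(x)]_+$ on $[0,t]$. The $k$-th finite difference with step $t/k$ then gives
\begin{equation}\label{diff}
c\,(t/k)^k\le2^k[h(x)]_+.
\end{equation}
Let $x\in S\setminus Z$ be near $0$, and let $x'$ be its projection on $M$. Put $t=C_1\delta^{1/\kappa}$ and $d'=d+(x'-x)/t$. For a large constant $C_1$, we have $\norm{d'-d}\le\varepsilon$, and (\ref{diff}) fails for each of the functions considered. So they are nonpositive at $x+td'=x'+td$. This point lies in $M$, hence in $Z$, and its distance from $x$ is $O(\delta^{1/\kappa})$.

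\emph{Proof of} (ii). If $Z=\{0\}$, then $T(\infty)=\{0\}$ and every odd function is marked. An odd objective takes negative values, so it has order $1$ if it is pseudoconvex. In both cases $\kappa=\gamma$. If there is no drop, then $\kappa=1$, and smaller exponents fail because $\delta(x)=O(\dist(x,Z))$.

Let $\gamma$ be a drop. Choose $d_\nu\in\ri T(\nu-1)$ for $\nu=1,\dots,\gamma$, with $d_\gamma\notin M$. For a small constant $\eta>0$, consider the curve
\[
x(t)=\eta\sum_{\nu=1}^\gamma t^{1/\nu}d_\nu,\qquad0<t\le1.
\]
A linear form $\ell$ which vanishes on $T(\omega)$, $\omega\ge1$, annihilates all $d_\nu$ with $\nu>\omega$. Therefore
\begin{equation}\label{curve}
|\ell(x(t))|\le C\eta\,t^{1/\omega},
\end{equation}
with $C$ independent of $\eta$. We examine each function $h$ as $t\to+0$.

If $h$ is an even objective, or an odd one with $\theta(h)=k$, then (\ref{curve}) gives $\rho(x(t))=O(t)$. So $h(x(t))=O(t)$. The same conclusion holds for an objective with $k\ge\gamma$, since $\norm{x(t)}=O(t^{1/\gamma})$.

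Every other function, including every constraint, is odd and has $e(h)<\gamma$. If it is never marked, then $\ell_1(d_\gamma)<0$ by $(*)$. Since $t^{-1/\gamma}x(t)\to\eta d_\gamma$, we get $h(x(t))<0$. Otherwise $\theta=\theta(h)>e(h)$ is a drop, so $\theta\le\gamma$. Then $(*)$ and (\ref{curve}) give $\ell_1(d_\theta)<0$ and
\[
\ell_1(x(t))=\eta\,t^{1/\theta}(\ell_1(d_\theta)+o(1)),\qquad|\ell_i(x(t))|^{r_i}\le(C\eta)^{r_i}t^{k/\theta}\quad(i\ge2).
\]
As $r_i>k$, Lemma \ref{model}(iii) yields $h(x(t))<0$, provided that $\eta$ is small enough.

Thus $x(t)\in S$ and $\delta(x(t))=O(t)$, while $\dist(x(t),Z)\ge\dist(x(t),M)\ge c't^{1/\gamma}$ for some $c'>0$. Hence (\ref{eb}) forces $\alpha\ge\gamma$.

\emph{Proof of} (iii). Every $r_i$ is a finite order of vanishing along a line, so $r_i\le N$. Every drop is the label of a condition. If the condition is initial, or comes from a function with $\theta(h)=e(h)$, then the label is at most $N$. Otherwise it is at most $N\theta(h)$, where $\theta(h)$ is an earlier drop. So the $j$-th drop is at most $N^j$. There are at most $\dim S-\dim Z$ drops.
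\end{proof}

\begin{example}
Let $h$ be the polynomial from Example \ref{ex1}. Minimize $(h(x,y),-y^5)$ subject to $w^2-x\le0$, and take $\bar x=0\in\R^3$. For $h$ we have $(\ell_1,\ell_2)=(y,x)$ and $(r_1,r_2)=(3,6)$. The initial conditions are $x\ge0$, $y\le0$ and $y\ge0$, with labels $0$, $3$ and $5$. At step $5$ the first objective is marked, and $x=0$ receives the label $5\cdot6/3=10$. At step $10$ the constraint is marked, and $w=0$ receives the label $20$. The origin is strictly efficient of order exactly $20$.
\end{example}

For even $N$ the bound $N^s$ is attained by the familiar chain $f_1=x_1^N$, $f_i=x_i^N-x_{i-1}$, $i=2,\dots,s$ (compare \cite{bly14}). Its drops are $N,N^2,\dots,N^s$.

\section{Verification of the conditions in polynomial time}
\label{s6}

In this section each $f_i$ and $g_j$ is a quotient of polynomials with rational coefficients, whose denominator is positive on $X$. The input consists of a rational feasible point $\bar x$ and the lists of monomials, with coefficients in binary and exponents in unary. The set $X$ is not part of the input. We use the bit model, in which linear programs are solved in polynomial time \cite{sch86}.

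There are two obstacles. A leading form may have exponentially many monomials. Moreover, each restriction to a subspace could multiply the length of the numbers by the degree, and there may be $s$ restrictions. The next lemma removes the second obstacle.

The height $\hgt L$ of a rational subspace $L$ is the covolume of $L\cap\mathbb Z^s$ \cite{schm67}, with $\hgt\{0\}=1$. By the Cauchy-Binet formula, the maximal minors of a lattice basis are at most $\hgt L$ in absolute value. Hence the reduced echelon basis of $L$ has length polynomial in $s$ and $\log\hgt L$.

\begin{lemma}\label{height}
Let $P$ be a form of degree $k\ge1$ on $\R^s$ with integer coefficients, and let $|P(x)|\le B\norm x^k$ with $B\ge1$. Let $L$ be a rational subspace. Suppose that the restriction of $P$ to $L$ is invariant under translations by a subspace $L'\subset L$ and has no zeros outside $L'$. Then $L'$ is rational, and
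\[
\hgt L'\le(\sqrt s\,B)^{\dim L-\dim L'}\hgt L.
\]
\end{lemma}
\begin{proof}
We may assume that $e=\dim L-\dim L'>0$. Then $L'=\lin(P|_L)$ is defined in $L$ by the equations $\scalpr{\nabla P(x)}{z}=0$ with rational $x\in L$. So it is rational. The orthogonal projection of $L\cap\mathbb Z^s$ along $L'$ is a lattice of rank $e$ and covolume $\hgt L/\hgt L'$. At every nonzero vector $w$ of this lattice, $P(w)$ is a nonzero integer. Hence $\norm w\ge B^{-1/k}\ge1/B$. Minkowski's theorem completes the proof.
\end{proof}

\begin{theorem}\label{th4}
For the input described above, the following tasks can be performed in deterministic polynomial time.

{\rm(i)} Under {\rm(Q)}, compute the tangent cone $T$ and the subspace $M=\spn(Z-\bar x)$, and decide whether $\bar x$ is weakly efficient, efficient, or strictly efficient. If it is not efficient, find a rational improving direction $d$ as in Theorem \ref{th2}.

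{\rm(ii)} If all data are quasiconvex on $X$, compute the integer $\kappa$ of Theorem \ref{th3}.
\end{theorem}
\begin{proof}
For a function $p/q$, put
\[
F(x)=c\,\bigl(p(\bar x+x)q(\bar x)-p(\bar x)q(\bar x+x)\bigr),
\]
where the positive integer $c$ has polynomial length and clears all denominators. On any subspace, the leading form of $F$ at $0$ is a positive multiple of that of $p/q$ at $\bar x$. So we may work with the former. There is a number $B\ge1$ of polynomial length which bounds the sum of the absolute values of the coefficients of each $F$. We never expand $F$. Its homogeneous parts $F_k$ and their gradients are evaluated at a rational point $x$ by interpolating $F(tx)$ and $\nabla F(tx)$ in $t$.

We first show that one step of Procedure \ref{red} takes time polynomial in the input and in the lengths of the current $L$ and $K$. Here $L$ is stored by its reduced echelon basis. The cone $K$ is given in $L$ by the inequalities $\ell<0$ from the earlier occurrences of case (b) in the pass, since case (a) does not change it. Linear programming finds a basis of the span of a rational polyhedral cone inside its relative interior.

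\emph{Finding the order and the case.} Choose a basis of $L$ inside $K$. By Lemma \ref{forms}, a nonzero leading form cannot vanish at all its vectors. Therefore the order $k$ is the least order of $F$ on the lines spanned by these vectors, and $F|_L=0$ if $F$ vanishes on all of them.

Suppose that $P=F_k|_L\ne0$, and take a basis vector $v$ with $P(v)\ne0$. Search for $w_+,w_-\in K$ such that
\[
\scalpr{\nabla P(v)}{w_+}>0>\scalpr{\nabla P(v)}{w_-}.
\]
In case (b) such points exist, any choice of them satisfies $P(w_+)>0>P(w_-)$, and $\nabla P(v)$ gives $\ell$ up to a positive factor. In the other cases these signs of $P$ cannot occur, and the sign of $P(v)$ separates (a) from (c).

\emph{Finding the zeros.} In cases (b) and (c) we can compute the span of
\[
W=\{d\in\cl K\mid P(d)=0\}=\cl K\cap\lin P.
\]
Keep a subspace $E\supset\lin P$, initially $E=L$. Find a basis of $\spn(\cl K\cap E)$ inside $\cl K\cap E$. If $P$ vanishes at all its vectors, then they lie in $\lin P$ and span $\spn W$.

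Otherwise $P(v)\ne0$ for one of them. The polynomial $x\mapsto\scalpr{\nabla P(x)}{v}$ on $L$ has degree less than $k$ and is nonzero at $x=v$. Write this point in the stored basis of $L$. Replace its coordinates, one at a time, by integers from $\{0,\dots,k\}$, keeping the value of the polynomial nonzero. For the resulting point $x$, add the equation $\scalpr{\nabla P(x)}{d}=0$ to $E$. This keeps $\lin P$ and excludes $v$, so there are at most $s$ rounds. Since $x$ has small integer coordinates, the length of the new equation is bounded independently of the earlier rounds.

\emph{Bounding the lengths.} We claim that every stored subspace, including the hyperplanes $\ker\ell\subset L$, is reached from $\R^s$ by successive applications of Lemma \ref{height}. Its height is then at most $(\sqrt sB)^s$.

If $F_k|_L=\ell^k$, the lemma allows us to pass from any rational subspace of $L$ to its intersection with $\ker\ell$. This settles the hyperplanes. Now consider the third rule of the procedure, and take $z\in\ri W$. Let $L_0\subset L$ be the common kernel of those defining forms $\ell$ of $K$ which vanish at $z$. It is reached from $L$ in the way just described, and it contains $W$.

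For $d\in L_0$ and large $t$, we have $d+tz\in\cl K$ and $P(d+tz)=P(d)$. So $P(d)=0$ implies $d+tz\in W$, and hence $d\in\spn W$. Thus $P|_{L_0}$ is invariant along $\spn W$ and has no other zeros. Lemma \ref{height} applies to $\spn W\subset L_0$, which proves the claim.

We represent each $\ell$ by the primitive integer vector of $L$ normal to $\ker\ell$, with the proper sign. Then $L$ and $K$ have polynomial length throughout. Procedure \ref{red} has at most $(s+1)(m+n)$ steps, so (i) follows from Lemma \ref{correct} and Theorem \ref{th2}.

For (ii), restrict the data to $\spn(S-\bar x)$. For each function, compute the subspaces $V_r$ of Lemma \ref{model} by the routines above, with $K$ equal to the current subspace. Lemma \ref{height} gives the same bound for their heights. We obtain the $r_i$ and rational forms $\ell_i$ of polynomial length. For odd $k$, the form $\ell_1$ is found up to a positive factor, which does not affect Procedure \ref{clock}. That procedure need only visit its labels. There are at most $s(m+n)$ of them, and each is at most $N^{s+1}$, where $N\ge1$ bounds the degrees. The marks and dimensions are found by linear programming.
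\end{proof}

Our last result shows that the restriction in Theorem \ref{th3}(ii) cannot be removed by any polynomial-time rule, unless ${\rm P}={\rm NP}$.

\begin{proposition}
Computing the least $\alpha$ in {\rm(\ref{eb})} is NP-hard, even for two polynomial objectives of degree at most $12$ which are quasiconvex on the whole space, with no constraints.
\end{proposition}
\begin{proof}
It is NP-hard to decide whether a quartic form $Q$ takes a negative value \cite{mk87}. Choose $R>0$ of polynomial length such that $q_1=R\norm x^4$ and $q_2=q_1+Q$ are convex. This is possible because the Hessian of $q_1$ is at least $4R\norm x^2$ times the identity. Take the origin as $\bar x$, and put
\[
f_1(x,y)=(y+q_1(x))^3,\qquad f_2(x,y)=y+q_2(x).
\]
Both functions are quasiconvex. If $Q\ge0$, then $Z=\{f_2\le0\}$, and (\ref{eb}) holds with $\alpha=1$. Let $Q(u)<0$. At the point $(tu,-q_2(tu))$ we have $\delta=|Q(u)|^3t^{12}$. The locally Lipschitz function $y+q_1(x)$ equals $|Q(u)|t^4$ there and is nonpositive on $Z$. So the distance to $Z$ is at least $ct^4$ for some $c>0$, and (\ref{eb}) requires $\alpha\ge3$.
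\end{proof}

\end{document}
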